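\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6.6in, 9.6in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\de}{\mathrm d}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\ol}{\mathrm{ol}}
\newcommand{\res}{\mathrm{res}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Feedback Control of a White-Noise-Driven Energy Harvester:\\
a Three-Halves Law and the Optimal Protocol in the Resonant Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The load resistance of a vibration energy harvester can follow a schedule, or it can respond to measurements. We study the second option for the linear single-mode harvester driven by white noise, with positive friction and coil resistance, exact measurements, and an arbitrary nonnegative load resistance. Let $\delta$ be the relative amount by which the ratio of wasted to harvested power exceeds its value for an ideal active load, and let $\delta_*$ correspond to the best constant resistance. We prove that the optimum over feedback protocols is of order $\min\{\delta_*,\delta_*^{3/2}\}$, while the optimum over schedules is of order $\delta_*$. The implied constants do not depend on any parameter. For small coil inductance $L_C$, feedback misses the active limit by order $L_C^{3/2}$, whereas every incrementally passive circuit, including every passive linear matching network, misses it by at least order $L_C$. In the limit of high quality factor and weak coupling we find the optimal feedback power exactly to leading order, uniformly in the coil resistance, together with the optimal current waveform.
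\end{abstract}

\section{Introduction}

A noisy system can be controlled in open loop, by a schedule fixed in advance, or in closed loop, by reacting to measurements. For linear Langevin equations the first problem reduces to deterministic control of the first two moments, and many instances have been solved~\cite{SS,GO}. The second leads to a Bellman equation, which can rarely be solved once the control is constrained.

Vibration energy harvesters carry a natural constraint: a resistive load can absorb power but cannot return it. Under white noise the best constant resistance is known~\cite{Hal,Cos}. So is the causal limit of Scruggs~\cite{S09,S10}, which bounds the power of any load and is approached by electronics with two-way power flow. Scruggs and Cassidy~\cite{SC,CS} posed the problem with one-way flow and built suboptimal nonlinear controllers that do at least as well as the best resistor. A related problem was put forward in~\cite{HVT}. Synchronous charge extraction~\cite{Lef} is a widely used feedback rule of this kind, and bang-bang optimal loads have been studied for deterministic forcing~\cite{LJS}. Passive matching networks offer another route~\cite{Fano,BS}, and the best linear passive controller can be approached by convex optimization~\cite{S25}. Lucente et al.~\cite{Luc} studied scheduled resistances by a perturbative use of Pontryagin's principle, and proposed the closed-loop problem as a further step. To our knowledge, these works leave open how much of the gap to the causal limit a controlled resistance can close.

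Here we answer that question for the model of~\cite{Luc}, with positive friction and coil resistance and with exact measurements. Theorem~\ref{th:main} determines the remaining gap up to absolute constants, for all values of the parameters. When the normalized gap of the best resistor is small, feedback raises it to the power $3/2$, while a schedule can only reduce it by a bounded factor. For small inductance, a single controlled resistor therefore outperforms every circuit made of passive linear elements, diodes and clocked switches (Corollary~\ref{cor}). Theorem~\ref{th:res} gives the exact leading-order optimum for a weakly damped and weakly coupled oscillator.

The protocol we use clips an ideal current to what a resistor can produce. Clipping is an old idea in semi-active damping~\cite{KCH}. Our contribution is its sharp analysis and the matching bounds on \emph{all} feedback protocols. The exponent has a simple origin. A resistor can correct the current except near reversals of the velocity, and the fraction of time spent there is of the same order as the relative error made there.

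Section~\ref{sec:model} presents the model. Section~\ref{sec:opt} develops the upper and lower bounds, and Section~\ref{sec:results} derives the main results from them. Section~\ref{sec:disc} discusses their scope. Two longer proofs are given in the appendices.

\section{Energy harvester dynamics}\label{sec:model}

A magnet of mass $M$, with spring constant $k_s$ and friction $\gamma$, is coupled with strength $\theta$ to a coil of inductance $L_C$ and resistance $R_C$. In the dimensionless units of~\cite{Luc}, position, velocity and current obey
\begin{equation}\label{eq:model}
\dot x=v,\qquad \dot v=-\alpha x-\beta v-I+\xi,\qquad \dot I=v-\zeta I-U .
\end{equation}
Here $\xi=\sqrt2\,\dot W$ is Gaussian white noise, $U$ is the load voltage, and
\begin{equation}\label{eq:units}
\alpha=\frac{k_sL_C}{\theta^2}\ge0,\qquad
\beta=\frac{\gamma}{\theta}\sqrt{\frac{L_C}{M}}>0,\qquad
\zeta=\frac{R_C}{\theta}\sqrt{\frac{M}{L_C}}>0 .
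\end{equation}
The initial state has finite variance and is independent of $W$. If $\alpha=0$, we drop $x$ from the state. The unit of power is the mean power injected by the noise, and the harvested power is
\begin{equation}\label{eq:P}
P=\limsup_{T\to\infty}\frac1T\,\E\int_0^T UI\,\de t .
\end{equation}

A \emph{protocol} is a load $U=uI$, where the resistance $u(t)\ge0$ is nonanticipating and almost surely locally integrable. Pulses of any height are thus allowed. We write $\varepsilon=\zeta+u$. A protocol is \emph{open-loop} if $u$ is deterministic. Let $P_*\le P_\ol\le P_\fb$ be the suprema of $P$ over constant, open-loop and all protocols. From the stationary solution~\cite{Cos,Luc},
\begin{equation}\label{eq:static}
\frac1{P_*}=1+\beta^2+2\beta(\zeta+u_*),\qquad
u_*^2=\alpha+\frac{(\beta+\zeta)(1+\beta\zeta)}{\beta},
\end{equation}
where $u_*$ is the best constant resistance.

For comparison we also consider general loads. By this we mean causal rules for $U$ under which the solution of~\eqref{eq:model} is a nonanticipating function of the initial state and the noise, with $\E\int_0^TI^2\de t<\infty$. Such a load is \emph{incrementally passive} if any two runs from the same initial state satisfy
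\[
\int_0^T(U-U')(I-I')\,\de t\ge0\qquad\text{for all }T .
\]
By Tellegen's theorem, this covers every well-posed network of constant linear capacitors, inductors and transformers, and of resistive elements whose characteristic is nondecreasing and depends on time in a prescribed way. Scheduled resistors, clocked switches, diodes and batteries are such elements.

\section{Global optimization with feedback}\label{sec:opt}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Power as a tracking error}

Define
\begin{equation}\label{eq:k}
u_c=\sqrt{\zeta^2+\zeta/\beta},\qquad k=\frac1{\zeta+u_c},\qquad
P_c=1-2\zeta k=\frac{\zeta k^2}{\beta}=\frac{k}{k+2\beta}.
\end{equation}
The number $P_c$ is the causal limit~\cite{S09,S10} of this model. The ratio of wasted to harvested power is $(1-P)/P$, and it equals $2\beta/k$ at $P=P_c$. We measure performance by its relative excess,
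\begin{equation}\label{eq:delta}
\delta=\frac{(1-P)/P}{(1-P_c)/P_c}-1=\frac{P_c-P}{P(1-P_c)},
\end{equation}
with $\delta=\infty$ if $P\le0$. The values for $P_*$, $P_\ol$, $P_\fb$ are $\delta_*\ge\delta_\ol\ge\delta_\fb$. We also set
\begin{equation}\label{eq:eta}
g=\beta+k,\qquad \sigma=g^{-1/2},\qquad \Omega=\sqrt{1+\alpha},\qquad
\eta=gk+\alpha k^2=\beta k+\Omega^2k^2 .
\end{equation}
The circuit responds in a time of order $k$, and $\eta$ is small when the velocity changes little in that time.

For any protocol the second moments of the state are bounded in time. Indeed, let $\mathcal E=(\alpha x^2+v^2+I^2)/2+\epsilon xv$, with $\epsilon>0$ small, or $\epsilon=0$ if $\alpha=0$. Since $u\ge0$, the It\^o drift of $\mathcal E$ is at most $1-\epsilon'\mathcal E$ for some $\epsilon'>0$.

Given a load, choose $T_n\to\infty$ along which the $\limsup$ in~\eqref{eq:P} is attained. Let $\av f$ be the limit of $T_n^{-1}\E\int_0^{T_n}f\,\de t$ along a fixed free ultrafilter, and put $\|f\|=\av{f^2}^{1/2}$. For a protocol, the drift of a function of the state with at most quadratic growth has zero average. Applied to the electrical and mechanical energies, with $V=\av{v^2}$ and $\Pi=\av{vI}$, this gives
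\begin{equation}\label{eq:balance}
\Pi=\av{\varepsilon I^2}=P+\zeta\av{I^2},\qquad \beta V+\Pi=1 .
\end{equation}

The next lemma is the usual completion of squares behind the causal limit.

\begin{lemma}\label{lem:square}
Let $y=I-kv$ and $e=\|y\|/(k\sigma)$. Every load has $P\le P_c$ and $\delta\ge e^2/2$. Every protocol with $e<1$ has $\delta\le e^2/(1-e^2)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:k}, the nonnegative function $I^2/2+P_c(\alpha x^2+v^2)/2$ has drift $P_c-\zeta y^2-UI$. Hence
\[
P\le P_c-\zeta\|y\|^2=P_c(1-\beta e^2/g),
\]
with equality for protocols. In the case of equality, \eqref{eq:delta} reads
\[
\delta=\frac{g+\beta}{2g}\,\frac{e^2}{1-\beta e^2/g}.
\]
Both claims follow from $0<\beta<g$.
\end{proof}

We compare each load with the ideal motion, for which $y=0$. Let $(x^\circ,v^\circ)$ be a stationary solution of
\[
\dot x^\circ=v^\circ,\qquad \dot v^\circ=-\alpha x^\circ-gv^\circ+\xi,
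\]
with the same noise. At equal times, $v^\circ$ and $\alpha x^\circ$ are independent centered Gaussians of variances $\sigma^2$ and $\alpha\sigma^2$. The true motion solves the same equation with the extra force $-y$. For imaginary $s$,
\[
\Big|\frac{s}{s^2+gs+\alpha}\Big|\le\frac1g,\qquad
\Big|\frac{\alpha}{s^2+gs+\alpha}\Big|\le2+\frac{\sqrt{2\alpha}}{g},
\]
where the second bound follows by separating the cases $|s|^2\le\alpha/2$ and $|s|^2>\alpha/2$. Transients do not affect averages, and $k\le g$. Plancherel's theorem and causality therefore give
\begin{equation}\label{eq:compare}
\|v-v^\circ\|\le\frac{\|y\|}{g},\qquad
\|I-kv^\circ\|\le2\|y\|,\qquad
\|\alpha x-\alpha x^\circ\|\le\Big(2+\frac{\sqrt{2\alpha}}g\Big)\|y\| .
\end{equation}

\subsection{Which errors are unavoidable?}

Let $r(s)=\sigma^{-2}\E[v^\circ(t+s)v^\circ(t)]$. For $s\ge0$ this is also the response of $v^\circ$ to a unit impulse of force. It satisfies $r(0)=1$ and $r'=-gr-\alpha\int_0^sr$. Put
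\[
h=\frac{k}{2(1+\eta)},\qquad \vartheta=\sqrt{1-r(h)^2}.
\]
Since $gh+\alpha h^2/2<1/2$, the function $r$ decreases on $[0,h]$ and stays above $1/2$ there. Consequently
\begin{equation}\label{eq:theta}
\vartheta^2\ge1-r(h)\ge\frac12\Big(gh+\frac{\alpha h^2}2\Big)\ge\frac{\eta}{16(1+\eta)^2}.
\end{equation}

\begin{proposition}\label{prop:lower}
(a) Every protocol has $e^2\ge c\,\vartheta^3$.
(b) Every open-loop protocol has $e^2\ge\vartheta^2/100$.
(c) Every incrementally passive load has $e^2\ge gh/100$.
\end{proposition}

\begin{proof}
For fixed $t$, write $v^\circ(t+s)=r(s)v^\circ(t)+v^\perp(s)$. The centered Gaussian process $v^\perp$ is independent of $v^\circ(t)$. Its standard deviation is at most $\sigma\vartheta$ on $[0,h]$, with equality at $s=h$.

(a) Since $\varepsilon\ge0$, the positive part of the current satisfies $I^+(t+h)\le I^+(t)+\int_t^{t+h}v^+$. Thus the stationary process
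\[
\Xi(t)=\Big[kv^\circ(t+h)^+-kv^\circ(t)^+-\int_t^{t+h}(v^\circ)^+\Big]^+
\]
obeys
\begin{equation}\label{eq:Xi}
|\Xi(t)|\le|I-kv^\circ|(t+h)+|I-kv^\circ|(t)+\int_t^{t+h}|v-v^\circ| .
\end{equation}
By~\eqref{eq:compare} and $h\le k/2$, we get $\|\Xi\|\le5\|y\|=5k\sigma e$.

The event $-\sigma\vartheta/10\le v^\circ(t)\le0$ has probability at least $\vartheta/26$. On it,
\[
v^\circ(t+s)^+\le v^\perp(s)^+\quad(0\le s\le h),\qquad
v^\circ(t+h)^+\ge v^\perp(h)^+-\sigma\vartheta/10 .
\]
The mean of $\Xi(t)$ conditional on this event is therefore at least
\[
\frac{(k-h)\sigma\vartheta}{\sqrt{2\pi}}-\frac{k\sigma\vartheta}{10}\ge\frac{k\sigma\vartheta}{11}.
\]
Jensen's inequality gives $\E\,\Xi^2\ge c\,k^2\sigma^2\vartheta^3$, which proves (a).

(b) Now $I(t+h)=a(0)I(t)+\int_0^ha(s)v(t+s)\,\de s$, where $a(s)=\exp(-\int_{t+s}^{t+h}\varepsilon)\in[0,1]$ is deterministic. Hence~\eqref{eq:Xi} also holds for
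\[
\Xi(t)=kv^\circ(t+h)-a(0)kv^\circ(t)-\int_0^ha(s)v^\circ(t+s)\,\de s .
\]
The component of this variable orthogonal to $v^\circ(t)$ is $kv^\perp(h)-\int_0^hav^\perp$. Its standard deviation is at least $(k-h)\sigma\vartheta$. So $k\sigma\vartheta/2\le5k\sigma e$.

(c) Run the system twice from the same initial data, with noises that agree up to time $t$ and are independent afterwards. Denote differences between the runs by $\Delta$. Incremental passivity gives
\[
\tfrac12\Delta I(s)^2\le G(s):=\int_t^s|\Delta I||\Delta v| .
\]
Then $G'\le\sqrt{2G}\,|\Delta v|$, so $|\Delta I(t+h)|\le\int_t^{t+h}|\Delta v|$. The variance of $\Delta v^\circ(t+s)$ is $4\int_0^sr^2$. It increases with $s$ and is at least $h$ at $s=h$. Replace $I$ by $kv^\circ$ and $v$ by $v^\circ$ in both runs, which have the same law. Taking root mean squares and averaging over $t\in[0,T_n-h]$, we find
\[
(k-h)\sqrt h\le2\|I-kv^\circ\|+2h\|v-v^\circ\|\le5k\sigma e .\qedhere
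\]
\end{proof}

\subsection{The clamp protocol}

Let $[I]_a$ be the point closest to $I$ in the segment with endpoints $0$ and $a$. For $K\ge0$ and $m>0$, the \emph{clamp} is the load
\begin{equation}\label{eq:clamp}
U=m\big(I-[I]_{Kv}\big).
\end{equation}
It short-circuits the coil while $I$ lies between $0$ and $Kv$, and otherwise inserts a resistance $u=U/I\in[0,m]$. The right side of~\eqref{eq:clamp} is globally Lipschitz, so the closed loop has a unique strong solution and defines a protocol.

\begin{proposition}\label{prop:clamp}
There is an absolute $\eta_0\in(0,1)$ such that, if $\eta\le\eta_0$, the clamp with $K=k$ and any $m\ge1/(k\eta)$ has $e^2\le C\eta^{3/2}\le1/2$.
\end{proposition}

\begin{proof}
Put $v_0=\sigma\sqrt\eta$, and define
\[
F=\frac{k}{v_0}(\alpha x+gv+y),\qquad F^\circ=\frac k{v_0}\alpha x^\circ .
\]
For the rest of the proof, measure time in units of $k$, velocities in units of $v_0$, and $I,y$ in units of $kv_0$, keeping the same letters. Then $y=I-v$, $e^2=\eta\av{y^2}$, and
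\[
\de v=-F\,\de t+\sqrt{2\nu}\,\de W,\qquad \dot I=v-\zeta kI-n(I-[I]_v),
\]
where $\nu=gk/\eta\le1$, $\zeta k\le1/2$ and $n=mk\ge1/\eta$. The Gaussians $v^\circ$ and $F^\circ$ are independent at equal times, with variances $1/\eta$ and $\alpha k^2/\eta\le1$. Since $k^2\le gk\le\eta\le1$, the bounds~\eqref{eq:compare} give
\begin{equation}\label{eq:scaled}
\|v-v^\circ\|\le\|y\|,\qquad
\|F-F^\circ\|\le\frac{gk}{\sqrt\eta}+k^2\Big(4+\frac{\sqrt{2\alpha}}g\Big)\|y\|\le\sqrt\eta\,(1+6\|y\|).
\end{equation}
We must show that $\av{y^2}\le C\sqrt\eta$.

\emph{Step 1: the restoring drift grows with $|v|$.} For $y\ne0$,
\begin{equation}\label{eq:restore}
\sgn(y)\,\dot I\le-\tfrac14(|v|+|y|)+2|v|\,\mathbf 1_{\{n|y|\le2|v|\}} .
\end{equation}
To see this, take $v\ge0$ by symmetry. If $I<0$, then $\dot I\ge v+|I|=|y|\ge v$. If $0\le I<v$, then $\dot I\ge v/2$ and $|y|\le v$. If $I>v$, then $\dot I\le v-ny$. Each case implies~\eqref{eq:restore}, because $n\ge1$.

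\emph{Step 2: errors are confined to small velocities.} Let $w=\sqrt{1+v^2+y^2}$ and $\Phi(v,y)=|y|^3/w$. This $C^2$ function has quadratic growth, and
\[
\frac{2y^2}w\le\sgn(y)\,\partial_y\Phi\le\frac{3y^2}w,\qquad
|\nabla\Phi|\le\frac{Cy^2}w,\qquad |\nabla^2\Phi|\le\frac{C|y|}w .
\]
Put $B=\sqrt{1+F^2}$. By~\eqref{eq:restore} and $|v|+|y|\ge w-1$, the drift of $\Phi$ is at most
\[
-\frac{y^2}2+C_1\frac{By^2+|y|}{w}+\frac{24v^2}{n^2},
\]
with $C_1$ absolute. Define $\Psi(B,v)=B^4/(B^2+v^2)$, which increases with $B$.

If $w\ge8C_1B$, the middle term is at most $y^2/4+2C_1^2/w^2$, and $1/w^2\le\Psi(B,v)$. If $w<8C_1B$, it is at most $CB^2\le C'\Psi(B,v)$, since then $|v|,|y|\le8C_1B$. The drift has zero average, so
\begin{equation}\label{eq:lyap}
\av{y^2}\le C_2\av{\Psi(B,v)}+96\,\eta^2\av{v^2}.
\end{equation}

\emph{Step 3: passage to the Gaussian variables.} Let $B^\circ=\sqrt{1+(F^\circ)^2}$. For every $N>0$,
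\begin{align*}
\Psi(B,v)&\le N^{-2}(v-v^\circ)^2+(2N^2+2)\,\Psi(B,v^\circ),\\
\Psi(B,v^\circ)&\le4(F-F^\circ)^2+16\,\Psi(B^\circ,v^\circ).
\end{align*}
For the first line, use $\Psi\le B^2$ if $|v-v^\circ|\ge NB$, and compare the denominators otherwise. For the second, use $\Psi\le B^2\le4(B-B^\circ)^2$ if $B\ge2B^\circ$, and monotonicity otherwise.

The density of $v^\circ$ is at most $\sqrt{\eta/2\pi}$, and $\int\Psi(B,v)\,\de v=\pi B^3$. By independence, $\av{\Psi(B^\circ,v^\circ)}\le C\sqrt\eta$. Choose $N^2=2C_2$ and insert these bounds in~\eqref{eq:lyap}. Using~\eqref{eq:scaled}, which also gives $\av{v^2}\le2/\eta+2\av{y^2}$, we obtain
\[
\av{y^2}\le\tfrac12\av{y^2}+C\sqrt\eta+C\eta\big(1+\av{y^2}\big).
\]
As $\av{y^2}$ is finite, the claim follows for small $\eta_0$.
\end{proof}

\subsection{A bound for slow circuits}

Proposition~\ref{prop:lower} loses its strength when $\eta$ is large. There we use a bound on the damping that a resistive load can exert through the inductance.

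\begin{proposition}\label{prop:slow}
Every protocol satisfies
\begin{equation}\label{eq:slow}
(\beta+\Omega)\,\Pi\le CV .
\end{equation}
If $\alpha\ge1$ and $\beta\le\Omega$, it also satisfies
\begin{equation}\label{eq:sharp}
\Omega\,\Pi\le\Big(\frac4\pi+\frac{C\beta}\Omega+\frac C{\Omega^2}\Big)V .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:slow}. Both bounds are uniform in $\zeta$.

\section{Results}\label{sec:results}

\begin{theorem}[Three-halves law]\label{th:main}
There are absolute constants $c,C>0$ such that, for all $\alpha\ge0$, $\beta>0$ and $\zeta>0$,
\[
c\min\{\delta_*,\delta_*^{3/2}\}\le\delta_\fb\le C\min\{\delta_*,\delta_*^{3/2}\},
\qquad c\,\delta_*\le\delta_\ol\le\delta_* .
\]
The upper bound on $\delta_\fb$ is achieved by the clamp of Proposition~\ref{prop:clamp} if $\eta\le\eta_0$, and by the constant resistance $u_*$ otherwise.
\end{theorem}

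\begin{proof}
Equations~\eqref{eq:static}--\eqref{eq:delta} give
\[
\delta_*=k\big(\beta/2+u_*-u_c\big),\qquad u_*^2=u_c^2+\Omega^2+\beta\zeta .
\]
Since $1/2\le ku_c\le1$ and $k\zeta\le1/2$, we have
\[
\sqrt{1+k^2\Omega^2}-1\le k(u_*-u_c)\le k\beta/2+\min\{k\Omega,k^2\Omega^2\}.
\]
Hence
\begin{equation}\label{eq:dstar}
\tfrac25\,d\le\delta_*\le d,\qquad d=k\beta+\min\{k\Omega,k^2\Omega^2\}.
\end{equation}
Here $d=\eta$ if $\eta\le1$, and $1\le d\le\eta$ otherwise. Also $d\le k(\beta+\Omega)$.

If $\eta\le\eta_0$, Proposition~\ref{prop:clamp} and Lemma~\ref{lem:square} give $\delta_\fb\le C\delta_*^{3/2}$, and $\delta_*\le1$. If $\eta>\eta_0$, then $\delta_*\ge2\eta_0/5$, so $\delta_\fb\le\delta_*$ is already the required upper bound.

For the lower bounds, \eqref{eq:balance} gives $(1-P)/P\ge\beta V/\Pi$ for every protocol with $P>0$. By~\eqref{eq:slow}, there is an absolute $c_1>0$ with
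\[
1+\delta\ge c_1k(\beta+\Omega).
\]
If $c_1k(\beta+\Omega)\ge2$, this yields $\delta\ge c_1\delta_*/2$, which proves both lower bounds. Otherwise $\eta$ is bounded by an absolute constant. Then~\eqref{eq:theta} and~\eqref{eq:dstar} give $\vartheta^2\ge c\,\delta_*$. Lemma~\ref{lem:square} and Proposition~\ref{prop:lower}(a),(b) finish the proof.
\end{proof}

Since $P_\fb/P_*\le(1+\delta_*)/(1+\delta_\fb)$, the theorem also shows that feedback multiplies the power by at most an absolute constant.

\begin{corollary}\label{cor}
There is an absolute $c>0$ such that, whenever $\eta^{3/2}\le c\,gk$, the clamp of Proposition~\ref{prop:clamp} harvests more than the supremum over all incrementally passive loads. If $L_C\to0$ with the other physical parameters fixed, then $P_c-P_\fb$ is of exact order $L_C^{3/2}$. For constant resistances, for open-loop protocols and for incrementally passive loads, the infimum of $P_c-P$ is of exact order $L_C$.
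\end{corollary}

\begin{proof}
As $gk\le\eta$, the hypothesis forces $\eta\le c^2\le\eta_0$ for small $c$. The clamp then has $\delta\le C\eta^{3/2}$. By Proposition~\ref{prop:lower}(c) and $h\ge k/4$, incrementally passive loads have $\delta\ge gk/800$. This proves the first claim.

By~\eqref{eq:units} and~\eqref{eq:k}, the numbers $\beta\zeta$, $k\zeta$ and $P_c$ do not depend on $L_C$. Thus $gk\propto L_C$ and $\alpha k^2\propto L_C^2$. The remaining claims follow from~\eqref{eq:dstar}, Theorem~\ref{th:main} and the bound just proved, since a constant resistance is incrementally passive.
\end{proof}

\subsection{An explicit solution: the resonant limit}

Let $\omega=\sqrt\alpha$. We now consider weak coupling, $\omega\to\infty$, and high quality factor, $\omega/\beta\to\infty$. The ratios
\[
b=\beta\omega,\qquad z=\zeta/\omega
\]
remain arbitrary, so the electrical damping may be smaller or larger than the mechanical one.

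For $0\le\phi\le\pi$ and $0\le\kappa\le1/(2z)$, define
\[
\bar j(\phi)=\int_0^\phi e^{-z(\phi-s)}\sin s\,\de s=\frac{z\sin\phi-\cos\phi+e^{-z\phi}}{1+z^2},
\qquad j_\kappa(\phi)=\min\{\bar j(\phi),\,\kappa\sin\phi\},
\]
and extend $j_\kappa$ by $j_\kappa(\phi+\pi)=-j_\kappa(\phi)$. This is the current obtained by short-circuiting the coil at each reversal of a sinusoidal velocity, and then following the target $\kappa\sin\phi$ once it has been reached. Set
\begin{equation}\label{eq:Pres}
A_1=\frac2\pi\int_0^\pi j_\kappa\sin\phi\,\de\phi,\qquad
A_2=\frac2\pi\int_0^\pi j_\kappa^2\,\de\phi,\qquad
P_\res(b,z)=\max_{0\le\kappa\le1/(2z)}\frac{A_1-zA_2}{b+A_1}.
\end{equation}

\begin{theorem}\label{th:res}
As $\omega\to\infty$ and $\beta/\omega\to0$,
\[
\frac{P_\fb}{P_\res(b,z)}\to1\qquad\text{uniformly in }\zeta>0 .
\]
For fixed $b,z>0$, let $\kappa$ be a maximizer in~\eqref{eq:Pres}. The power of the clamp with $K=\kappa/\omega$ and $m=n\omega$ tends to $P_\res(b,z)$ as $\omega\to\infty$ and then $n\to\infty$. If instead $z\to0$ in the first limit, then
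\begin{equation}\label{eq:sece}
P_\fb\sim\frac1{1+\pi b/4},\qquad P_*\sim\frac1{1+2b}.
\end{equation}
\end{theorem}

The theorem rests on the following lemma, which shows that $j_\kappa$ is optimal at every instant. The averaging argument that transfers it to the noisy system is in Appendix~\ref{app:res}.

\begin{lemma}\label{lem:wave}
(a) Let $j'=\sin\phi-q(\phi)j$ and $j(\phi_0)=0$, with $q\ge z$ locally integrable. Then
\[
|j(\phi)-\kappa\sin\phi|\ge|j_\kappa(\phi)-\kappa\sin\phi|\qquad\text{for all }\phi\ge\phi_0 .
\]
(b) Almost everywhere on $[0,\pi]$, the voltage $U_\kappa=\sin\phi-zj_\kappa-j_\kappa'$ lies in $[0,1+\kappa]$. It vanishes where $j_\kappa<\kappa\sin\phi$.
\end{lemma}

\begin{proof}
(a) By symmetry and periodicity, take $\phi\in[0,\pi]$. The factor $\exp(-\int_s^\phi(q-z))$ is positive, nondecreasing in $s$, and equal to $1$ at $s=\phi$. The second mean value theorem gives
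\[
j(\phi)=\int_{s_0}^\phi e^{-z(\phi-s)}\sin s\,\de s\qquad\text{for some }s_0\le\phi .
\]
If $s_0<0$, the same theorem shows that the part over $[s_0,0]$ equals $e^{-z\phi}(\cos s_1-1)\le0$ for some $s_1$. Thus $j(\phi)\le\bar j(\phi)$ in all cases, and
\[
|j-\kappa\sin\phi|\ge(\kappa\sin\phi-\bar j)^+=|j_\kappa-\kappa\sin\phi| .
\]

(b) The difference $D=\bar j-\kappa\sin\phi$ satisfies $D(0)=0$ and
\[
D'+zD=(1-z\kappa)\sin\phi-\kappa\cos\phi .
\]
For $\kappa>0$ the right side changes sign once on $(0,\pi)$, from negative to positive. It is therefore positive wherever $D\ge0$, and it equals $U_\kappa$ almost everywhere on that set. Where $D<0$, we have $U_\kappa=0$. For $\kappa=0$, $U_\kappa=\sin\phi$.
\end{proof}

As $z\to0$ the waveform that realizes~\eqref{eq:sece} becomes $1-\cos\phi$, with a complete discharge at each turning point. This is the magnetic counterpart of synchronous charge extraction~\cite{Lef}. Theorem~\ref{th:res} shows that no resistive feedback improves on it to leading order, and the gain over the best resistor tends to $8/\pi$ for large $b$. For an intermediate example take $z=1$ and $b\to\infty$. The short circuit then lasts until $\cos\phi=e^{-\phi}$, that is $\phi\approx1.293$. The clamp collects about $96.7\%$ of $P_c$, against $82.8\%$ for the best resistor.

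\section{Discussion}\label{sec:disc}

We have determined the gap between optimal resistive feedback and the causal limit up to absolute constants, and the optimal power exactly to leading order in the resonant limit. The same rule serves for fast circuits and at resonance: short-circuit the coil until the current reaches a fixed multiple of the velocity, then hold it there.

The two theorems are informative in different regimes. The improved exponent applies when the best resistor is already close to the causal limit, so the absolute gain there is small. For the laboratory parameters quoted in~\cite{Luc}, $\delta_*\approx0.024$ and no load can gain as much as $2\%$. The large gains of Theorem~\ref{th:res} arise when the reactance of the coil exceeds its resistance.

Our constants are not optimized, and we have not solved the Bellman equation at finite quality factor. We have also assumed exact measurements and switching without cost. Measurement noise, delay, colored forcing and several mechanical modes are not covered. It would be interesting to know how often the velocity must be measured for the exponent $3/2$ to survive.

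\appendix

\section{Proof of Proposition~\ref{prop:slow}}\label{app:slow}

Let $X=(\alpha x+I)/\Omega$, so that
\[
\dot X=\Omega v-\varepsilon I/\Omega,\qquad \dot v=-\Omega X-\beta v+\xi,\qquad \Pi=\Omega\av{Xv}.
\]
Put $\rho=\sqrt{X^2+v^2}$, $R=\av{\rho^2}$, $Y=\av{\varepsilon|I|\rho}$ and $\lambda=\beta+\Omega$. We twice apply It\^o's formula to a function with Lipschitz gradient. Only a bound on its second derivatives is used, so these applications follow by mollification.

\emph{Step 1: bounds on $Y$ and $R$.} For $\mu\ge1$, consider
\[
G=\int_0^{|I|}(\rho-\mu s)^+\,\de s
\]
as a function of $(X,v,|I|)$. It satisfies
\[
\partial_{|I|}G=(\rho-\mu|I|)^+,\qquad \partial_\rho G=\min\{|I|,\rho/\mu\},\qquad \partial_v^2G\le1/\mu .
\]
Moreover $\de|I|/\de t\le|v|-\varepsilon|I|$, and the noiseless part of $\dot\rho$ is at most $\varepsilon|I|$. The drift of $G$ is thus at most
\[
\rho|v|-\varepsilon|I|(\rho-\mu|I|)+\varepsilon I^2+1/\mu .
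\]
Hence $Y$ is finite and $Y\le\sqrt{RV}+(\mu+1)\Pi+1/\mu$.

The drift of $Xv$ gives $\Omega^2\av{X^2}=\Omega^2V-\av{\varepsilon Iv}-\beta\Pi$. Using $\sqrt{RV}\le R/4+V$, we conclude that
\begin{equation}\label{eq:RY}
R\le2V+\frac{Y}{\Omega^2},\qquad Y\le2V+\frac43\Big[(\mu+1)\Pi+\frac1\mu\Big].
\end{equation}

\emph{Step 2: a substitute for the current.} There is a function $\psi(x,I)$, with absolute Lipschitz constant, such that
\begin{equation}\label{eq:psi}
|\psi|\le C|X|/\Omega,\qquad \Pi\le\av{\psi v}.
\end{equation}
For $\alpha\le6$, take $\psi=\alpha x+I$. For $\alpha>6$, fix a smooth nondecreasing $\chi$ that equals $0$ on $[0,2]$ and $1$ on $[3,\infty]$, and set
\[
S=\tfrac12(I-2x)^2\chi(|I/x|)-x^2,\qquad \psi=I+\partial_xS+\partial_IS .
\]
Then $I\partial_IS\ge0$, so $\dot S\le(\psi-I)v$ and $\Pi\le\av{\psi v}$. The function $\psi$ is homogeneous of degree one and smooth away from the origin, hence Lipschitz. It vanishes for $|I|\ge3|x|$. Elsewhere $|\psi|\le C|x|$ and $\Omega|X|\ge(\alpha-3)|x|\ge\frac37\Omega^2|x|$. This proves~\eqref{eq:psi}.

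\emph{Step 3: proof of~\eqref{eq:slow}.} By~\eqref{eq:psi}, $\Omega\Pi\le CR$. Along a trajectory $\psi$ is absolutely continuous, with $|\dot\psi|\le C(|v|+\varepsilon|I|)$. The drift of $\psi v$ therefore gives
\[
\beta\Pi\le\beta\av{\psi v}=\av{v\dot\psi}-\Omega\av{\psi X}\le C(R+Y).
\]
Adding these bounds and using~\eqref{eq:RY}, we get an absolute $C_3$ such that
\[
\lambda\Pi\le C_3\big(V+\mu\Pi+1/\mu\big)\qquad\text{for all }\mu\ge1 .
\]
If $\lambda\ge4C_3$, take $\mu=\lambda/(4C_3)$. By~\eqref{eq:balance},
\[
1/\mu=(\beta V+\Pi)/\mu\le4C_3V+\mu\Pi ,
\]
so $\lambda\Pi\le CV+\lambda\Pi/2$, as required. If $\lambda<4C_3$, use~\eqref{eq:RY} with $\mu=1$ and $\Pi\le1$ to get $R\le4V+4$. Then $1=\beta V+\Omega\av{Xv}\le\lambda\sqrt{RV}$ forces $V\ge c$, and again $\lambda\Pi\le CV$.

\emph{Step 4: proof of~\eqref{eq:sharp}.} Let $p=X/\Omega$, so that $\dot p=v-\varepsilon I/\Omega^2$, and define
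\[
\tilde S(p,I)=\int_0^{|I|}(s-2p\sgn I)^+\,\de s .
\]
For $I>0$ we have $\partial_I\tilde S=(I-2p)^+$ and $\partial_p\tilde S=-2(I-2p^+)^+$. Since $\Omega^2\ge2$, it follows that
\[
|I+\partial_I\tilde S+\partial_p\tilde S|\le2|p|,\qquad
\partial_I\tilde S+\Omega^{-2}\partial_p\tilde S\ge0 .
\]
Hence $vI+\de\tilde S/\de t\le2|pv|$ when $I>0$, and by symmetry when $I<0$. The function $\tilde S$ is locally Lipschitz and vanishes at $I=0$, so the inequality also holds at almost every time when $I=0$. Thus
\begin{equation}\label{eq:var}
\Omega\Pi\le2\av{|Xv|}.
\end{equation}

Write $X=\rho\sin\phi$ and $v=\rho\cos\phi$, and let
\[
H=\rho^2\int_0^\phi\big(|\sin s\cos s|-1/\pi\big)\,\de s .
\]
The integral is periodic in $\phi$, so $H$ is a function of $(X,v)$ with $|\nabla H|\le C\rho$ and bounded second derivatives. The rotation $\dot X=\Omega v$, $\dot v=-\Omega X$ contributes $\Omega(|Xv|-\rho^2/\pi)$ to its drift. Bounding the other contributions gives
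\[
\av{|Xv|}\le\frac R\pi+\frac C\Omega\Big(\frac Y\Omega+\beta R+1\Big).
\]
By~\eqref{eq:balance} and~\eqref{eq:slow}, $1\le(\beta+C/\Omega)V$. Since $\beta\le\Omega$, \eqref{eq:RY} with $\mu=\Omega$ then gives $Y\le CV$ and $R\le(2+C/\Omega^2)V$. Substituting in~\eqref{eq:var} proves~\eqref{eq:sharp}. \qed

\section{Proof of Theorem~\ref{th:res}}\label{app:res}

It suffices to consider sequences of parameters with $\omega\to\infty$ and $\beta/\omega\to0$, along which $z$ and $b$ converge in $[0,\infty]$. For a protocol, put
\[
j=\omega I,\qquad a_1=\av{jv}/V,\qquad a_2=\av{j^2}/V .
\]
By~\eqref{eq:balance}, $P=(a_1-za_2)/(b+a_1)$. Writing $P_\kappa$ for the quotient in~\eqref{eq:Pres}, we obtain
\begin{equation}\label{eq:ident}
(b+A_1)(P-P_\kappa)=(1-P)(a_1-A_1)-z(a_2-A_2).
\end{equation}

\medskip
\noindent\textbf{Case 1: $z$ has a limit in $(0,\infty)$.}
Implied constants may now depend on this limit. They are uniform in the protocol and in $\kappa$.

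Fix an integer $N$ and let $\tau=2\pi N/\omega$. On the window $[t,t+\tau]$, compare $v$ with the free oscillation
\[
\hat v(s)=v(t)\cos\omega(s-t)-\omega x(t)\sin\omega(s-t).
\]
Write it as $\hat v=\varrho\sin\phi$, with amplitude $\varrho$ and phase $\phi=\omega s+\text{const}$. Let $\|\cdot\|_N$ be the root mean square over the window, the noise and the starting time $t$. It agrees with $\|\cdot\|$ on $v$ and $j$. Variation of constants gives
\[
v(s)-\hat v(s)=\int_t^s\cos\omega(s-s')\,\big[-(\beta v+I)\,\de s'+\sqrt2\,\de W\big].
\]
By~\eqref{eq:balance}, $\|I\|\le\sqrt V/\zeta$ and $1\le(\beta+1/\zeta)V$. Since $\tau(\beta+1/\zeta)\to0$,
\begin{equation}\label{eq:window}
\|v-\hat v\|_N^2\le2\tau^2(\beta+1/\zeta)^2V+4\tau=o(V).
\end{equation}

\emph{An arbitrary protocol.} On each window let $\hat j$ solve $\de\hat j/\de\phi=\hat v-(\varepsilon/\omega)\hat j$ from zero, with the realized resistance. Then
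\[
\frac{\de}{\de\phi}|j-\hat j|\le-z|j-\hat j|+|v-\hat v| ,
\]
and so
\[
\|j-\hat j\|_N\le\frac{\|j\|}{\sqrt{4\pi Nz}}+\frac{\|v-\hat v\|_N}z=\big(O(N^{-1/2})+o(1)\big)\sqrt V .
\]
Each window contains whole periods. Lemma~\ref{lem:wave}(a), applied path by path, gives
\[
\|\hat j-\kappa\hat v\|_N^2\ge(A_2-2\kappa A_1+\kappa^2)\|\hat v\|_N^2 .
\]
Replace $\hat j,\hat v$ by $j,v$. Since $N$ is arbitrary, we obtain $2\kappa a_1-a_2\le2\kappa A_1-A_2+o(1)$. Now take $\kappa=(1-P)/(2z)$ in~\eqref{eq:ident}. Its right side is at most $o(1)$, and hence
\begin{equation}\label{eq:up}
P_\fb\le P_\res+o(1)/b .
\end{equation}

\emph{The clamp.} With $K=\kappa/\omega$ and $m=n\omega$, the current solves
\begin{equation}\label{eq:jclamp}
\de j/\de\phi=v-zj-n\big(j-[j]_{\kappa v}\big).
\end{equation}
On each window now put $\hat j=\varrho j_\kappa(\phi)$ and $\hat U=\varrho U_\kappa(\phi)$. Let $\tilde j$ solve~\eqref{eq:jclamp} with $\hat v$ in place of $v$ and with the same initial value as $\hat j$. Write $\tilde U=n(\tilde j-[\tilde j]_{\kappa\hat v})$.

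We use the standard estimate for Yosida approximations~\cite{Bre}. By Lemma~\ref{lem:wave}(b), $\hat U$ is zero or points out of the segment between $0$ and $\kappa\hat v$ at $\hat j$. The same holds for $\tilde U$ at $[\tilde j]_{\kappa\hat v}$. Therefore
\[
(\tilde U-\hat U)(\tilde j-\hat j)\ge(\tilde U-\hat U)\,\tilde U/n\ge-\hat U^2/(4n).
\]
Integrating the equation for $(\tilde j-\hat j)^2$ over the window gives $z\int(\tilde j-\hat j)^2\le\int\hat U^2/(4n)$. Thus $\|\tilde j-\hat j\|_N=O(n^{-1/2})\sqrt V$.

The map $j-[j]_a$ is nondecreasing in $j$ and $1$-Lipschitz in $a$. Hence
\[
\frac{\de}{\de\phi}|j-\tilde j|\le-z|j-\tilde j|+(1+n\kappa)|v-\hat v| .
\]
As before, for fixed $n$ this gives $\|j-\tilde j\|_N=(O(N^{-1/2})+o(1))\sqrt V$. Since $N$ is arbitrary, $a_i=A_i+O(n^{-1/2})+o(1)$ for $i=1,2$. For a maximizing $\kappa$, identity~\eqref{eq:ident} yields
\begin{equation}\label{eq:down}
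|P-P_\res|\le\big(O(n^{-1/2})+o(1)\big)/b .
\end{equation}
This proves the statement about the clamp.

Since $A_2\le\kappa A_1$, we have $P_\kappa\ge(1-z\kappa)A_1/(b+A_1)$. If $b$ stays away from zero, the choice $\kappa=1/(2z)$ shows that $bP_\res$ does too. Then~\eqref{eq:up} and~\eqref{eq:down} give $P_\fb/P_\res\to1$. If $b\to0$, small values of $\kappa$ show that $P_\res\to1$. Also $P_*\to1$ by~\eqref{eq:static}, so the conclusion holds again.

\medskip
\noindent\textbf{Case 2: $z\to\infty$.}
Here $k\le1/(2z\omega)$, so $\delta_*\le\eta\to0$ and $P_\fb/P_c\to1$. By~\eqref{eq:k}, every real $A$ satisfies
\[
A-zA^2-P_c(b+A)=-z(A-\omega k)^2 .
\]
Since $A_2\ge A_1^2$, this implies $P_\res\le P_c$. Conversely, take $\kappa=\omega k\le1/(2z)$. Then
\[
\min\{2z\bar j,\sin\phi\}\le j_\kappa/\kappa\le\sin\phi ,
\]
and $z\bar j\to\sin\phi$ on $(0,\pi)$. So $A_1/\kappa\to1$ and $A_2/\kappa^2\to1$. It follows that $P_\kappa\sim(\kappa-z\kappa^2)/(b+\kappa)=P_c$.

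\medskip
\noindent\textbf{Case 3: $z\to0$.}
From $\bar j\le1-\cos\phi$ we get $A_1\le4/\pi$ and $A_2\le3$. For $\kappa=1/(2z)$, the waveform tends to $1-\cos\phi$ on $(0,\pi)$, so $A_1\to4/\pi$. Hence
\begin{equation}\label{eq:z0}
(1+\pi b/4)\,P_\res(b,z)\to1\quad\text{as }z\to0,\quad\text{uniformly in }b .
\end{equation}
By~\eqref{eq:sharp}, every protocol has $a_1\le4/\pi+o(1)$. As $P\le a_1/(b+a_1)$, we obtain $\limsup\,(1+\pi b/4)P_\fb\le1$.

For the reverse bound, note that $P_\fb$ is nonincreasing in $\zeta$, because extra coil resistance can be included in $u$. For any fixed $z_1>0$, Case 1 then gives $P_\fb\ge(1-o(1))P_\res(b,z_1)$. Letting $z_1\to0$ and using~\eqref{eq:z0} proves the first relation in~\eqref{eq:sece}, and with it $P_\fb/P_\res\to1$.

Finally, \eqref{eq:static} gives $1/P_*\sim1+2bz+2\sqrt{b^2(1+z^2)+bz}$, which is asymptotic to $1+2b$ as $z\to0$. \qed

\begin{thebibliography}{99}
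\bibitem{SS} T. Schmiedl and U. Seifert. Optimal finite-time processes in stochastic thermodynamics. \emph{Phys. Rev. Lett.} 98, 108301 (2007).
\bibitem{GO} D. Gu\'ery-Odelin, C. Jarzynski, C. A. Plata, A. Prados and E. Trizac. Driving rapidly while remaining in control: classical shortcuts from Hamiltonian to stochastic dynamics. \emph{Rep. Prog. Phys.} 86, 035902 (2023).
\bibitem{Hal} E. Halvorsen. Energy harvesters driven by broadband random vibrations. \emph{J. Microelectromech. Syst.} 17, 1061 (2008).
\bibitem{Cos} L. Costanzo, A. Lo Schiavo, A. Sarracino and M. Vitelli. Stochastic thermodynamics of an electromagnetic energy harvester. \emph{Entropy} 24, 1222 (2022).
\bibitem{S09} J. T. Scruggs. An optimal stochastic control theory for distributed energy harvesting networks. \emph{J. Sound Vib.} 320, 707 (2009).
\bibitem{S10} J. T. Scruggs. On the causal power generation limit for a vibratory energy harvester in broadband stochastic response. \emph{J. Intell. Mater. Syst. Struct.} 21, 1249 (2010).
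\bibitem{SC} J. T. Scruggs and I. L. Cassidy. Optimal and sub-optimal power management in broadband vibratory energy harvesters with one-directional power flow constraints. \emph{Proc. SPIE} 7643, 76430Y (2010).
\bibitem{CS} I. L. Cassidy and J. T. Scruggs. Nonlinear stochastic controllers for power-flow-constrained vibratory energy harvesters. \emph{J. Sound Vib.} 332, 3134 (2013).
\bibitem{HVT} A. Haji Hosseinloo, T. L. Vu and K. Turitsyn. Optimal control strategies for efficient energy harvesting from ambient vibrations. arXiv:1508.04163 (2015).
\bibitem{Lef} E. Lefeuvre, A. Badel, C. Richard and D. Guyomar. Piezoelectric energy harvesting device optimization by synchronous electric charge extraction. \emph{J. Intell. Mater. Syst. Struct.} 16, 865 (2005).
\bibitem{LJS} T. T. T. Le, F. Jost and S. Sager. Optimal control of vibration-based micro-energy harvesters. \emph{J. Optim. Theory Appl.} (2018), doi:10.1007/s10957-018-1250-4.
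\bibitem{Fano} R. M. Fano. Theoretical limitations on the broadband matching of arbitrary impedances. \emph{J. Franklin Inst.} 249, 57 and 139 (1950).
\bibitem{BS} M. Bonnin and K. Song. Frequency domain analysis of a piezoelectric energy harvester with impedance matching network. \emph{Energy Harvesting and Systems} (2022), doi:10.1515/ehs-2022-0077.
\bibitem{S25} J. T. Scruggs. Optimal $\mathbb H_2$ control with passivity-constrained feedback: convex approach. arXiv:2505.10811 (2025).
\bibitem{Luc} D. Lucente, A. Manacorda, A. Plati, A. Sarracino and M. Baldovin. Optimal control of an electromechanical energy harvester. arXiv:2501.07735 (2025).
\bibitem{KCH} D. Karnopp, M. J. Crosby and R. A. Harwood. Vibration control using semi-active force generators. \emph{J. Eng. Ind.} 96, 619 (1974).
\bibitem{Bre} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland (1973).
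\end{thebibliography}

\end{document}
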